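# Deriving Symbolic Probability from Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Sandilya showed that when beliefs are given as a symbolic probability (SP), a preference that obeys five postulates is represented by a binary utility. They left open which behavior characterizes SP itself. This paper proves a representation theorem in which no beliefs are given. If uncertain events can be replicated on fresh variables, then six postulates about preference alone are necessary and sufficient for the existence of a commutative semiring of supports, conditional support functions and a binary utility. Supports and utilities are unique up to isomorphism. No completeness, cancellation, continuity or numerical randomizing device is assumed. For an indefinitely repeated experiment, replicability follows from a necessary symmetry condition. With any fixed number of trials, by contrast, no finite list of universal postulates is enough.

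## 1 Introduction

Symbolic probability, introduced by Darwiche and Ginsberg [4], assigns partially ordered *supports* to events and combines them by abstract counterparts of sum and product. Giang and Sandilya [7] gave it a decision theory. Under their postulates D1–D5, an act is evaluated by a pair of supports, one for gain and one for loss, which is computed like an expectation. Weng [14] recast this result as a necessary and sufficient axiomatization of *algebraic expected utility* for lotteries over a given semiring.

In both theorems the supports, their order and their arithmetic are inputs, and some of the postulates refer to them. An observer who sees only choices cannot apply either theorem. The question of which behavior characterizes SP is raised at the end of [7], and Weng also points out that subjective supports are not derived there.

We answer this question for SP understood algebraically, as in [14]. The main result (Theorem 2) moves the support structure from the hypotheses of the binary utility theorem to its conclusion. The difficulty lies in the sum. Choices reveal a sum of supports only when the summands belong to disjoint events, whereas a calculation may pass through sums that no event realizes. Every such calculation imposes a condition on behavior. We show that, when events can be replicated, all these conditions follow from two elementary ones (Theorem 1). We also show that no fixed number of replications has this effect (Theorem 3).

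Section 2 fixes the notion of SP. Section 3 states the postulates and proves the representation theorem. Section 4 treats a bounded number of trials. Earlier work is compared in Section 5, and Section 6 concludes.

Our notation is close to that of [7]. The set of worlds is $\Omega$. Capital letters denote events, and $a,b,c$ denote acts. The prize set $X$ contains a gain $\sharp$, a neutral prize $\natural$ and a loss $\flat$. Supports $\alpha,\beta,\gamma$ lie in a set $\mathcal S$, and $\Phi$ is a support function. Preference and indifference are written $\triangleright$ and $\bowtie$ for acts, and $\succeq$ and $\approx$ for events.

## 2 Symbolic probability

Consider an infinite set of variables, each having a non-empty range equipped with an algebra of subsets. Let $\Omega$ be the product of the ranges. An *event* is a finite Boolean combination of measurable conditions on single variables. Partitions are finite and may have empty cells.

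One variable, $\mathcal H$, is the horse race. The others together form the roulette $\mathcal R$. An $\mathcal H$-event depends on $\mathcal H$ only, and an $\mathcal R$-event does not depend on $\mathcal H$. Two events, or two functions on $\Omega$, are *separate* if there is no variable on which both depend. In a proof, an event is *fresh* if it depends neither on $\mathcal H$ nor on any of the finitely many variables used so far.

A *semiring* is a set $\mathcal S$ with total, commutative and associative operations $\oplus$ and $\otimes$ such that $\otimes$ distributes over $\oplus$. The operations have neutral elements $\bot$ and $\top$ respectively, and $\bot\otimes\alpha=\bot$. An *ordered semiring* also has a partial order for which both operations are monotone. As in $[0,\infty)$, the unit $\top$ need not be the greatest element.

A *support function* maps events into a semiring so that $\Phi(\emptyset)=\bot$, $\Phi(\Omega)=\top$ and

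$$\Phi(E\cup F)=\Phi(E)\oplus\Phi(F)\quad\text{for disjoint }E,F,$$
$$\Phi(E\cap F)=\Phi(E)\otimes\Phi(F)\quad\text{for separate }E,F.$$

Fix a family $\mathcal C$ of non-empty $\mathcal H$-events with $\Omega\in\mathcal C$. These are the events on which one may condition. A *total SP structure* consists of a semiring, a partial order on it with $\top>\bot$, and support functions $\Phi_A$ for $A\in\mathcal C$, each monotone under inclusion. Writing $\Phi=\Phi_\Omega$, we require

(S1) $\Phi_A(E)=\Phi(E)$ for every $\mathcal R$-event $E$;

(S2) $\Phi_A(A)=\top$;

(S3) $\Phi_A(B\cap E)=\Phi_A(B)\otimes\Phi_B(E)$ for $B\subseteq A$ in $\mathcal C$ and every event $E$.

These are the laws used to calculate utilities in [7]. Two differences from the original SP should be noted.

First, the operations there are partial. The sum is defined only for supports of disjoint events, and it defines the order: $\alpha\geq_\oplus\beta$ means that $\beta=\Phi(F)$ and $\alpha=\Phi(F\cup O)$ for some disjoint $F,O$. We obtain total operations, and we determine when the order is $\geq_\oplus$.

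Second, the original theory has further axioms on belief revision (A5–A10 in [7]). One example is that a conditional support can be recovered by division. As in [14], these axioms are not part of our definition, and we do not claim to derive them.

As an example, take repeated draws with replacement from Ellsberg's urn, which holds 30 red balls and 60 that are white or black. Let $\mathcal S$ consist of the functions $\{0,\ldots,60\}\to[0,\infty)$ with pointwise operations. Let $\Phi(E)(k)$ be the probability of $E$ when $k$ balls are white, and let $\mathcal C=\{\Omega\}$. The pointwise order makes $\mathcal S$ an ordered semiring. Another option is the *cautious* order, in which $\alpha\geq\beta$ if this holds pointwise or if $\min\alpha>\min\beta$. Both orders give total SP structures.

## 3 Symbolic probability from decisions

We now discard the support structure and keep only $\Omega$, $\mathcal C$ and $X$. An *act* is a function $\Omega\to X$ with finitely many values, each taken on an event. A multi-stage act is identified with the function it computes, which accounts for postulate D2 of [7].

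The act $aGc$ equals $a$ on $G$ and $c$ elsewhere. For disjoint $G,L$, the *canonical* act $[G,L]$ pays $\sharp$ on $G$, $\flat$ on $L$ and $\natural$ elsewhere. The data are relations $\triangleright_A$ on acts, one for each $A\in\mathcal C$. They rank events through bets:

$$E\succeq_A F\quad\text{iff}\quad[E,\emptyset]\triangleright_A[F,\emptyset].$$

We make one structural assumption. A relation $\succeq$ on events, with symmetric part $\approx$, is *replicable* if for every partition $(K_i)$ of $\Omega$ and every finite set of variables there is a partition $(K'_i)$ that depends on none of these variables and has $K'_i\approx K_i$ for all $i$. The family $\{\triangleright_A\}$ is replicable if every $\succeq_A$ is.

This assumption restricts neither the calculus nor the beliefs. Any total SP structure on finitely many variables extends to a replicable one over the same semiring: for each $A$, append infinitely many independent copies of the variables, distributed according to $\Phi_A$. In particular, we ask for no fair coin and no partition into equally good or arbitrarily small events.

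The postulates can be described informally as follows. Preference is transitive, and a bet is not harmed by winning more often. Indifference between bets survives the addition of a common winning event. Indifferent acts may be exchanged on an event that involves other variables. Gains and losses are compared separately. Each prize has a canonical equivalent. Finally, news about the race does not affect bets on the roulette, and indifferences are consistent across stages. Formally, for all $A,B\in\mathcal C$:

**P1** $\triangleright_A$ is reflexive and transitive, $E\supseteq F$ implies $E\succeq_AF$, and $\emptyset\not\succeq_A\Omega$.

**P2** If $E\approx_AF$ and $G$ is disjoint from $E\cup F$, then $E\cup G\approx_AF\cup G$.

**P3** If $a\bowtie_Ab$ and $G$ is separate from $a$ and from $b$, then $aGc\bowtie_AbGc$ for every $c$.

**P4** $[G,L]\triangleright_A[G',L']$ iff $G\succeq_AG'$ and $L'\succeq_AL$.

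**P5** For each prize $x$ there are disjoint $\mathcal R$-events $G_x,L_x$, not depending on $A$, with $x\bowtie_A[G_x,L_x]$.

**P6** $\succeq_A$ and $\succeq_\Omega$ agree on $\mathcal R$-events, and $A\approx_A\Omega$. If $B\subseteq A$ and $E\approx_BF$, then $B\cap E\approx_AB\cap F$.

P3, P4 and P5 are the counterparts of D4, D5 and D3 in [7]. In P3 the event $G$ may involve the roulette, and in P4 the given order on supports is replaced by observed choices.

Let **P2⁺** and **P3⁺** be P2 and P3 with weak preference in place of indifference, in both hypothesis and conclusion. We also consider an optional postulate, which formalizes the "bonus" events of [7, footnote 2].

**P7** If $E\succeq_\Omega F$, there are disjoint events $F',O$ with $F'\approx_\Omega F$ and $F'\cup O\approx_\Omega E$.

We begin with beliefs. In the next two lemmas, $\succeq$ is a reflexive, transitive and replicable relation on events that satisfies

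(U) if $E\succeq F$ and $G$ is disjoint from $E\cup F$, then $E\cup G\succeq F\cup G$;

(I) if $E\succeq F$ and $G$ is separate from $E$ and from $F$, then $E\cap G\succeq F\cap G$.

Neither implication is assumed to be reversible. The relation may be symmetric.

**Lemma 1** *Suppose $E\succeq E'$ and $F\succeq F'$, where $E,F$ are separate and $E',F'$ are separate. Then $E\cap F\succeq E'\cap F'$.*

**Proof:** Take a fresh $F''\approx F$. By (I), $E\cap F\approx E\cap F''\succeq E'\cap F''\succeq E'\cap F'$. ∎

A *portfolio* is a finite sum of indicator functions of events. A *trade* replaces $s+1_E$ by $s+1_F$, where $s$ is a portfolio and $E\succeq F$. Write $f\rightsquigarrow g$ if a finite, possibly empty, sequence of trades leads from $f$ to $g$. A portfolio may hold many overlapping bets, so the decision maker has expressed no preference about it. The key fact is that passing through such portfolios yields no new comparison of events.

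**Lemma 2** *If $1_E\rightsquigarrow1_F$ then $E\succeq F$.*

**Proof:** Let the sequence be $1_E=f_0,f_1,\ldots,f_m=1_F$, where we may assume $m\geq1$, and write

$$f_{j-1}=s_j+1_{E_j},\qquad f_j=s_j+1_{F_j},\qquad E_j\succeq F_j.$$

Choose a partition $K_1,\ldots,K_n$ of $\Omega$ into non-empty cells on which all $s_j$, $1_{E_j}$ and $1_{F_j}$ are constant. Identify a portfolio $f$ that is constant on the cells with the linear form $\sum_if(K_i)z_i$ in commuting indeterminates. Let $N\geq1$ bound the values of all $f_j$. Put $K^0_i=K_i$. For $t=1,\ldots,N$ in turn, choose a fresh partition $(K^t_i)$ with $K^t_i\approx K_i$.

*Step 1: comparing polynomials.* A word $w=(w_0,\ldots,w_N)$ over $\{1,\ldots,n\}$ determines the event $\bigcap_tK^t_{w_t}$. Distinct words determine disjoint events. The *type* of $w$ is the monomial $\prod_tz_{w_t}$. By repeated use of Lemma 1, words of the same type determine equivalent events.

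A set of words determines the union of their events, and its type is the sum of their types. Two sets of the same type determine equivalent events. Indeed, one set can be turned into the other by replacing words one at a time with words of the same type, and (U) applies to each replacement in both directions.

Call a polynomial *feasible* if it is the type of a set of words. Equivalently, its coefficients are non-negative integers not exceeding those of $(z_1+\cdots+z_n)^{N+1}$. We have shown that $\succeq$ induces a transitive relation on feasible polynomials. Moreover, for any $r$ with non-negative integer coefficients,

$$p\succeq q\ \text{ implies }\ p+r\succeq q+r,\quad\text{provided both sums are feasible.}\tag{1}$$

To see this, list the words of each type in some order. Realize $p$ and $q$ by initial segments of the lists, and $r$ by final segments. The set for $r$ is disjoint from the other two, so (U) applies.

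*Step 2: fixing the outcomes of the replicas.* Fix $v=(v_1,\ldots,v_N)$, and put $C_v=\bigcap_{t\geq1}K^t_{v_t}$ and $\mu=\prod_{t\geq1}z_{v_t}$. If $G$ is a union of cells $K_i$, then $C_v\cap G$ is determined by a set of words of type $\mu1_G$. Since $C_v$ is separate from the cells, (I) gives $\mu1_{E_j}\succeq\mu1_{F_j}$. By (1), for every portfolio $s$ that is constant on the cells,

$$\mu(s+1_{E_j})\succeq\mu(s+1_{F_j}),\quad\text{provided both sides are feasible.}\tag{2}$$

We claim that

$$C_v\cap E\succeq C_v\cap F.\tag{3}$$

A monomial of degree $N+1$ that contains at least two different indeterminates is the type of at least $N+1$ words. Thus, if $\mu$ contains two different indeterminates, every $\mu f_j$ is feasible. In that case (3) follows from (2) by transitivity.

*Step 3: the case $\mu=z_i^N$.* Only one word has type $z_i^{N+1}$. For $0\leq f\leq N$, the polynomial $\mu f$ is therefore feasible exactly when $f(K_i)\leq1$. Put $h_j=f_j(K_i)$. We prove the following statement by induction on $l-k$.

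> Let $0\leq k<l\leq m$ and let $d\geq0$ be an integer. Suppose $s_j(K_i)\geq d$ for $k<j\leq l$, and $h_k,h_l\leq d+1$. Then $\mu(f_k-dz_i)\succeq\mu(f_l-dz_i)$.

The hypotheses make both sides feasible. If $l=k+1$, apply (2) with $s=s_l-dz_i$. If $h_j\leq d+1$ for some $k<j<l$, apply the induction hypothesis to $(k,j,d)$ and to $(j,l,d)$.

In the remaining case, $l\geq k+2$ and $h_j\geq d+2$ for all $k<j<l$. Each trade from $f_k$ to $f_l$ starts or ends at such an index, so $s_j(K_i)\geq d+1$ for $k<j\leq l$. It follows that $h_k=h_l=d+1$ and $h_{k+1}=d+2$. The induction hypothesis applies to $(k,k+1,d+1)$ and to $(k+1,l,d+1)$, and gives

$$\mu\big(f_k-(d+1)z_i\big)\succeq\mu\big(f_l-(d+1)z_i\big).$$

By (1) we may add $\mu z_i$ to both sides. This completes the induction. The case $(k,l,d)=(0,m,0)$ is (3).

*Step 4: combining the pieces.* The events $C_v$ partition $\Omega$. Starting from $E$, replace $C_v\cap E$ by $C_v\cap F$ for one $v$ at a time. The part left unchanged in each replacement lies outside $C_v$. By (3), (U) and transitivity, $E\succeq F$. ∎

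**Theorem 1** *Let $\succeq$ be a reflexive, transitive and replicable relation on events. It satisfies (U) and (I) if and only if there is a support function $\Phi$ into an ordered semiring such that $E\succeq F$ iff $\Phi(E)\geq\Phi(F)$.*

**Proof:** If $\Phi$ exists, (U) and (I) follow from the monotonicity of the operations.

Conversely, let $\mathcal S$ be the set of portfolios modulo mutual reachability by trades. Write $\bar f$ for the class of $f$, and put $\bar f\geq\bar g$ iff $f\rightsquigarrow g$. Adding a portfolio to both sides of a trade gives a trade. Hence $\bar f\oplus\bar g=\overline{f+g}$ is well defined and monotone.

The product needs two observations. Say that $g$ *avoids* a sequence of trades if it is separate from every $s$, $E$ and $F$ occurring in the sequence.

(i) If $g$ avoids a sequence from $f$ to $f'$, then $fg\rightsquigarrow f'g$. Indeed, $g=\sum_{r\geq1}1_{G_r}$ with $G_r=\{g\geq r\}$. For each trade in the sequence, (I) lets us pass from $sg+\sum_r1_{E\cap G_r}$ to $sg+\sum_r1_{F\cap G_r}$ one term at a time.

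(ii) Replacing each non-empty $G_r$ by a fresh equivalent event produces a *copy* of $g$. The copy is joined to $g$, in both directions, by trades that involve only the variables of $g$ and the fresh variables just used.

Suppose now that $f\rightsquigarrow f'$ and $g\rightsquigarrow g'$, where $f,g$ are separate and $f',g'$ are separate. Fix the two sequences. Take a copy $g''$ of $g$, and then a copy $f''$ of $f'$. Four applications of (i) give

$$fg\rightsquigarrow fg''\rightsquigarrow f''g''\rightsquigarrow f''g'\rightsquigarrow f'g'.$$

The sequences used are, in order, $g\rightsquigarrow g''$, then $f\rightsquigarrow f'\rightsquigarrow f''$, then $g''\rightsquigarrow g\rightsquigarrow g'$, and finally $f''\rightsquigarrow f'$. Each is avoided by the factor that stays fixed.

Consequently $\bar f\otimes\bar g=\overline{fg}$, computed with separate representatives, is well defined and monotone. By (ii), any three classes have pairwise separate representatives. The semiring laws therefore follow from those of pointwise arithmetic, with $\bot=\bar0$ and $\top=\bar1$.

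The map $\Phi(E)=\overline{1_E}$ is a support function. If $E\succeq F$, a single trade gives $\Phi(E)\geq\Phi(F)$. The converse is Lemma 2. ∎

We turn to acts. As in [7], pairs of supports are added and scaled componentwise, and $\langle\alpha,\beta\rangle\geq\langle\alpha',\beta'\rangle$ means $\alpha\geq\alpha'$ and $\beta'\geq\beta$. A *binary representation* of $\{\triangleright_A\}$ consists of a total SP structure and a function

$$u:X\to\{\langle\Phi(G),\Phi(L)\rangle: G\cap L=\emptyset\}$$

with $u(\sharp)=\langle\top,\bot\rangle$, $u(\natural)=\langle\bot,\bot\rangle$ and $u(\flat)=\langle\bot,\top\rangle$, such that for all acts

$$a\triangleright_Ab\ \text{ iff }\ u_A(a)\geq u_A(b),\qquad\text{where}\quad u_A(a)=\bigoplus_{x}\Phi_A\big(a^{-1}(x)\big)\otimes u(x).\tag{4}$$

**Theorem 2** *Let $\{\triangleright_A\}$ be replicable.*

*(a) It has a binary representation if and only if it satisfies P1–P6.*

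*Suppose these postulates hold. Then:*

*(b) For any two binary representations, $\Phi_A(E)\mapsto\Phi'_A(E)$ is a well-defined order isomorphism between their sets of attained supports. It preserves products and sums of supports of disjoint events, and it carries $u$ to $u'$.*

*(c) There is a binary representation over an ordered semiring if and only if P2⁺ and P3⁺ hold.*

*(d) The order on attained supports is $\geq_\oplus$ if and only if P7 holds. Under P2⁺, P3⁺ and P7, the semiring can be chosen so that, for all its elements, $\alpha\geq\beta$ iff $\alpha=\beta\oplus\gamma$ for some $\gamma$.*

**Proof:** *(a), necessity.* The order on pairs is a partial order, so $a\bowtie_Ab$ iff $u_A(a)=u_A(b)$. We have

$$u_A([G,L])=\langle\Phi_A(G),\Phi_A(L)\rangle,\tag{5}$$

and in particular

$$E\succeq_AF\quad\text{iff}\quad\Phi_A(E)\geq\Phi_A(F).\tag{6}$$

These facts give P1 and P4. Additivity gives P2, and (S1)–(S3) give P6. If $G$ is separate from $a$, then

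$$u_A(aGc)=\big(\Phi_A(G)\otimes u_A(a)\big)\oplus u_A(\natural Gc),\tag{7}$$

which gives P3. For P5, write $u(x)=\langle\Phi(G),\Phi(L)\rangle$. Replicate the partition $(G,L,\Omega\setminus(G\cup L))$ on the roulette, and use (S1) and (5).

*(a), sufficiency.* Each relation $\approx_A$ satisfies (U) by P2. It satisfies (I) by P3 with $c=\natural$. Theorem 1 gives a support function $\Psi_A$, into some semiring, such that $\Psi_A(E)=\Psi_A(F)$ iff $E\approx_AF$.

Put $\Phi=\Psi_\Omega$ and let $\mathcal S$ be its semiring. Give $\mathcal S$ a new order: $\Phi(E)\geq\Phi(F)$ iff $E\succeq_\Omega F$, while an element outside the range of $\Phi$ is comparable only to itself. Define

$$\Phi_A(E)=\Phi(E'),\quad\text{where }E'\text{ is an }\mathcal R\text{-event with }E'\approx_AE.$$

Such an $E'$ exists by replicability. The first clause of P6 shows that its choice is immaterial, and that (6) and (S1) hold. By P1, $\top>\bot$ and $\Phi_A$ is monotone under inclusion.

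If $E,F$ are disjoint, replicability lets us choose $E',F'$ disjoint. Additivity of $\Psi_A$ then gives $E'\cup F'\approx_AE\cup F$, so $\Phi_A(E\cup F)=\Phi_A(E)\oplus\Phi_A(F)$. If $E,F$ are separate, choose $E',F'$ separate and argue in the same way with intersections. Thus $\Phi_A$ is a support function.

(S2) follows from $A\approx_A\Omega$. For (S3), take an $\mathcal R$-event $E'\approx_BE$. It is separate from $B$, so the last clause of P6 gives

$$\Phi_A(B\cap E)=\Phi_A(B\cap E')=\Phi_A(B)\otimes\Phi(E')=\Phi_A(B)\otimes\Phi_B(E).$$

Next put $u(x)=\langle\Phi(G_x),\Phi(L_x)\rangle$. By P4 and (6), this has the required values at $\sharp=[\Omega,\emptyset]$, $\natural=[\emptyset,\emptyset]$ and $\flat=[\emptyset,\Omega]$.

Let the act $a$ take the values $x_1,\ldots,x_n$ on the events $E_1,\ldots,E_n$. Choose fresh disjoint events $G_i,L_i$ with $G_i\approx_AG_{x_i}$ and $L_i\approx_AL_{x_i}$. By P4 and P5, $x_i\bowtie_A[G_i,L_i]$. Both of these acts are separate from $E_i$, so P3 lets us substitute the second for the first on $E_i$. Doing so for each $i$ in turn gives

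$$a\bowtie_A[G,L],\qquad G=\bigcup_i(E_i\cap G_i),\qquad L=\bigcup_i(E_i\cap L_i).$$

Since $\Phi_A$ is a support function, $\langle\Phi_A(G),\Phi_A(L)\rangle=u_A(a)$. Reduce $b$ in the same way. Then P4 and (6) yield (4).

*(b)* In either representation, $\Phi_A(E)$ is the unconditional support of any $\mathcal R$-event $E'\approx_AE$. By (6), the stated map is therefore a well-defined order isomorphism. Sums of supports of disjoint events are supports of unions. By replicability, every product of two attained supports is the support of an intersection of separate events. So both operations are preserved. Finally, (4) and (5) force $u(x)=\langle\Phi(G_x),\Phi(L_x)\rangle$, and likewise for $u'$.

*(c)* In an ordered semiring, additivity gives P2⁺ and (7) gives P3⁺. Conversely, under these postulates $\succeq_\Omega$ itself satisfies (U) and (I). In the proof of (a), take for $\Phi$ and $\mathcal S$ the support function and ordered semiring that Theorem 1 constructs from $\succeq_\Omega$, and keep that order. The rest of the proof is unchanged.

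*(d)* Monotonicity under inclusion shows that $\alpha\geq_\oplus\beta$ implies $\alpha\geq\beta$. By (6), the converse for attained supports is exactly P7.

For the last assertion use the semiring of (c). By P7, each trade satisfies $\overline{s+1_E}=\overline{s+1_F}\oplus\Phi(O)$ for some $O$. Hence $\alpha\geq\beta$ implies $\alpha=\beta\oplus\gamma$ for some $\gamma$. The converse holds because, by P1, every portfolio can be traded down to $0$. ∎

For repeated experiments the structural assumption can be removed from the statement.

**Corollary 1** *Suppose all variables have the same range and algebra, and $\mathcal C=\{\Omega\}$. A preference has a binary representation with identically distributed variables if and only if it satisfies P1–P5 and every event is equivalent to its images under finite permutations of the variables.*

**Proof:** The symmetry condition implies replicability, since a finite permutation moves any partition to fresh variables. Under the postulates, Theorem 2 thus gives a representation, P6 being trivial here. By symmetry and (6), its variables are identically distributed.

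Conversely, every event is a finite disjoint union of intersections of conditions on distinct variables. So a support function with identically distributed variables is invariant under finite permutations. This gives symmetry and replicability, and Theorem 2 gives P1–P5. ∎

Theorem 1 also connects the partial operations of [4, 7] with the total ones assumed in [14].

**Corollary 2** *Let $\Phi_0$ map events into an arbitrary set. Suppose that $\Phi_0(E)$ and $\Phi_0(F)$ determine $\Phi_0(E\cup F)$ for disjoint events and $\Phi_0(E\cap F)$ for separate events. If the relation $\Phi_0(E)=\Phi_0(F)$ is replicable, then the range of $\Phi_0$, with these two operations, embeds in a semiring.*

**Proof:** The relation satisfies (U) and (I). With $\Phi$ from Theorem 1, the map $\Phi_0(E)\mapsto\Phi(E)$ is well defined, injective and preserves both operations. ∎

The urn of Section 2 illustrates the difference between parts (a) and (c) of Theorem 2. Under the cautious order, Red is strictly better than White, and White-or-Black is strictly better than Red-or-Black. White and Black are incomparable. This is the Ellsberg pattern discussed in [7], and by (a) it is consistent with P1–P6. It violates P2⁺, since adding Black reverses a strict comparison. Ellsberg behavior is thus compatible with a total, associative sum of supports, but not with a monotone one.

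## 4 Decisions with few trials

It is natural to ask whether a few more postulates could replace unlimited replication. In this section there are only $N$ variables, with a common finite range $W$. We take $\mathcal C=\{\Omega\}$ and $X=\{\sharp,\natural,\flat\}$.

**Theorem 3** *For all $N,k\geq1$ there are a finite set $W$ and a relation $\triangleright$ on the acts over $W^N$ such that:*

*(i) $\triangleright$ has no binary representation;*

*(ii) on any $k$ acts, $\triangleright$ agrees with a preference that has a binary representation over an ordered semiring, with identically distributed variables.*

**Proof:** Put $m=4k$. Let $\Sigma$ consist of *stage symbols* $e_0,\ldots,e_{2m}$ and *tokens* $t_0,\ldots,t_m$. In $\mathbb N^\Sigma$ put $r_j=N(t_{j-1}+t_j)$. Let $\equiv$ be the additive congruence generated by the following rules, for $1\leq j\leq m$:

$$\text{rule }j:\ \ e_{j-1}\equiv e_j+r_j,\qquad\qquad\text{rule }m+j:\ \ e_{m+j-1}+r_j\equiv e_{m+j}.$$

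Applying all the rules in order gives $e_0\equiv e_{2m}$. The rules preserve the number of stage symbols. They also preserve the additive weight defined by $\|t_j\|=1$ and $\|e_j\|=1+2N|m-j|$. A vector with no stage symbol is congruent only to itself.

Call a vector *small* if its entries are at most $N$. Suppose that $v\equiv v'$ and that each has exactly one stage symbol, with indices $p\leq q$. Call $q-p$ the *span* of the pair, and call the pair *long* if its span exceeds $m$. No other pairs are called long.

If both vectors are small, the span is at most 2 or the pair is long. To prove this, note that in any derivation joining them, forward and backward uses of a rule cancel. So the token counts differ by the net effect of rules $p+1,\ldots,q$. Suppose $3\leq q-p\leq m$. For some $1\leq j<m$, this interval of rules contains one of the pairs $\{j,j+1\}$ and $\{m+j,m+j+1\}$. It is too short to meet the other pair. Only these four rules involve $t_j$, so the counts of $t_j$ differ by $2N$. This is impossible for small vectors.

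Let $W=\Sigma\cup\{*\}$. Call an event *large* if it contains the word $(*,\ldots,*)$. For any other event $E$, let $v(E)\in\mathbb N^\Sigma$ count, for each $\sigma\in\Sigma$, the words in $E$ made of one $\sigma$ and $N-1$ stars. The vectors $v(E)$ are exactly the small vectors.

Declare all large events equivalent to each other and strictly better than the rest. For the rest, put $E\succeq F$ iff either $\|v(E)\|>\|v(F)\|$, or $v(E)\equiv v(F)$ and this pair is not long. Define $\triangleright$ from $\succeq$ by P4.

*(i)* Suppose a binary representation exists. A single word with two or more non-stars is equivalent to $\emptyset$, so its support is $\bot$. The words made of one $\sigma$ and stars are equivalent, so they share a support $\varphi(\sigma)$. Extend $\varphi$ additively to $\mathbb N^\Sigma$. Then $\Phi(E)=\varphi(v(E))$ whenever $E$ is not large.

The two sides of each rule are small and have span 1, so they have the same image under $\varphi$. Hence $\varphi(e_0)=\varphi(e_{2m})$. But this pair is long, so the corresponding events are not equivalent. This contradicts (6).

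*(ii)* The $k$ acts have at most $2k$ gain and loss events. Let $V$ be the set of vectors of those that are not large. Let $\equiv_V$ be the congruence generated by the pairs in $V$ that are congruent under $\equiv$ and not long. It is contained in $\equiv$.

We show that $\equiv_V$ contains no long pair. Consider a derivation between vectors with exactly one stage symbol. Every non-trivial step uses a generating pair of span at most 2, and both of its stage indices occur in members of $V$ that have one stage symbol. There are at most $2k$ such indices. So the total span is at most $2(2k-1)<m$. It follows that two members of $V$ are related by $\equiv_V$ exactly when they are related by $\equiv$ and are not a long pair.

Let $M=\mathbb N^\Sigma/\!\equiv_V$, with $\alpha\geq\beta$ iff $\alpha=\beta$ or $\|\alpha\|>\|\beta\|$. Let $\mathcal S$ be the disjoint union of $M$ and the positive integers. The integers keep their usual order and operations and lie above $M$. The set $M$ keeps its addition. For $\alpha,\beta\in M$ and a positive integer $n$, put

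$$n\oplus\alpha=n,\qquad n\otimes\alpha=\alpha+\cdots+\alpha\ \ (n\text{ terms}),\qquad\alpha\otimes\beta=0.$$

Checking the cases shows that $\mathcal S$ is an ordered semiring with least element $\bot=0\in M$ and unit $\top=1$.

Give $*$ the support $1$ and each $\sigma\in\Sigma$ its class in $M$. These supports sum to $\top$, so they define a product support function $\Phi$ on $W^N$. A large event has support $\top$. Any other event $E$ has as its support the class of $v(E)$. Thus $\Phi$ orders the chosen events as $\succeq$ does, and the preference defined by (4) agrees with $\triangleright$ on the $k$ acts. ∎

Call a postulate *universal* if it says that, whenever $a_1,\ldots,a_k$ stand in a specified set-theoretic relation, a specified Boolean combination of the statements $a_i\triangleright a_j$ holds. P1–P4, P2⁺, P3⁺ and the symmetry condition of Corollary 1 are of this kind, and P5 is trivial with three prizes. By (ii), the relation of Theorem 3 satisfies every necessary universal postulate on $k$ acts. Hence, for any fixed $N$, no finite list of such postulates characterizes binary representability over all finite ranges $W$.

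## 5 Related works

The closest results are those of Giang and Sandilya [7] and Weng [14]. Formula (4), and the reduction to canonical acts used in the proof of Theorem 2(a), come from [7]. Weng's first theorem assumes a semiring, the reduction of compound lotteries in that semiring, and agreement of preference with its order. His second replaces the last assumption by independence, continuity and non-triviality axioms, together with two solvability conditions on the semiring. He allows a non-commutative product. Ours is necessarily commutative, because intersection is.

Theorem 2 derives the semiring, the supports and the reduction rule from choices, and it adds uniqueness. Its price is replicability, and Theorem 3 shows that finitely many universal postulates cannot take its place.

Chu and Halpern [3] do start from preferences, and they show that every preference has a generalized expected utility representation. In their construction each event serves as its own plausibility. The representation is not unique and provides no product of plausibilities. Here the supports are identified by bets, and one arithmetic serves for beliefs, conditioning and utility.

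Friedman and Halpern [6] report that the partial sum of a decomposable plausibility measure need not be associative. Corollary 2 shows that independent replication removes this obstruction, along with every other obstruction to a semiring extension. Arnborg and Sjödin [2] obtain algebraic laws for plausibilities from refinability, which among other things supplies new disjoint events with prescribed plausibilities. We ask only for copies of partitions that already exist.

Several of our tools come from the theory of subjective and comparative probability. The use of a horse race together with a roulette is due to Anscombe and Aumann [1]. One-directional additivity, as in (U), was studied by Dubois [5]. Sums of indicator functions underlie the cancellation conditions of Kraft, Pratt and Seidenberg [9] and of Scott [10], and Suppes and Zanotti [12] take an order on such sums as primitive. Obtaining equally likely events by permuting trials is von Neumann's device [13]. Refuting a finite axiomatization by locally representable examples goes back to Scott and Suppes [11].

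The nearest precedent for Theorem 1 is due to Kaplan and Fine [8]. They showed that a comparative probability model for many independent, identically distributed trials must agree with a numerical probability. The idea that repetition can do the work of cancellation axioms should be credited to them. Their orders are complete and satisfy (U) in both directions, which excludes both partially ordered supports and possibility theory. Lemma 2 needs neither property. When (U) is reversible, our argument recovers cancellation, still without completeness.

**Proposition 1** *Suppose the relation of Theorem 1 satisfies (U), (I) and the converse of (U). Then the semiring can be chosen so that $\alpha\oplus\gamma\geq\beta\oplus\gamma$ implies $\alpha\geq\beta$.*

**Proof:** On the semiring of Theorem 1, put $\alpha\geq'\beta$ iff $\alpha\oplus\gamma\geq\beta\oplus\gamma$ for some $\gamma$. This preorder is compatible with both operations, and its quotient has the stated property. It remains to show that $\Phi(E)\geq'\Phi(F)$ implies $E\succeq F$.

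The hypothesis gives $1_F-1_E=\sum_{j=1}^m(1_{F_j}-1_{E_j})$ with $E_j\succeq F_j$. By the converse of (U), we may assume $E_j\cap F_j=\emptyset$. Repeat the construction of Lemma 2 with $N=2m+1$, using cells on which all these indicators are constant. The converse of (U) makes (1) reversible.

Given $v$ and $\mu$, choose $i$ so that $\mu$ is not a power of any indeterminate other than $z_i$. Each pair $(E_j,F_j)$ raises, lowers or preserves the value on $K_i$. Order the pairs so that raising and lowering alternate and the running value, which starts at $1_E(K_i)$, stays in $\{0,1\}$. This is possible because the final value is $1_F(K_i)$.

Let $g$ be $0$ on $K_i$ and $m$ elsewhere. In this order the pairs form a sequence of trades from $1_E+g$ to $1_F+g$, and $\mu f$ is feasible for every portfolio $f$ along it. By (2), $\mu(1_E+g)\succeq\mu(1_F+g)$. Cancelling $\mu g$ gives (3), and Step 4 gives $E\succeq F$. ∎

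## 6 Conclusion

The binary utility theorem does not need symbolic probability as a premise. When events can be replicated, P1–P6 hold exactly when the decision maker behaves as if she had semiring-valued supports, obeyed the product rule for conditioning and ranked acts by binary utility. Her choices determine the supports and utilities up to isomorphism. Monotone arithmetic and the order of Darwiche and Ginsberg each correspond to explicit further postulates. For a fixed number of trials, no comparable finite list exists.

Two features of the original theory remain among our postulates: the Pareto comparison of gains with losses, and the existence of canonical equivalents for prizes. We do not know whether a finite characterization survives when these are dropped and utilities are allowed to lie in an arbitrary ordered semimodule.
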